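# Choosing Answers at Every Confidence Level in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When a pure-exploration problem has several correct answers, the standard lower bound on its sample complexity holds only as the error probability $\delta$ vanishes. We give a lower bound that holds at every confidence level, for every identification problem in Gaussian linear bandits. It is the cost of the best *random* choice of an answer and an allocation. It is tight on every instance, up to a constant power of $\delta$ and a factor of order $\ln(2+d/\ln(1/\delta))$, and this factor is attained. For $\varepsilon$-best-answer identification, we show that the characteristic time governs all confidence levels up to the same factor and a rounding term. Therefore no single instance carries the strong moderate-confidence terms that had been conjectured. Finally, we design one algorithm, correct on all of $\mathbb R^d$, whose moderate-confidence term depends on the description length of the parameter instead of the number of answers.

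## 1. Introduction

In fixed-confidence pure exploration, an agent samples noisy arms until it can answer a question about their means with error probability at most $\delta$. Many questions admit several correct answers. The main example is $\varepsilon$-best-answer identification ($\varepsilon$-BAI), in which any answer whose reward is close to the best one is accepted.

With a unique correct answer, every strategy needs $T(\mu)\,\mathrm{kl}(\delta,1-\delta)$ samples on average, where $T(\mu)$ is the characteristic time of the instance (Garivier & Kaufmann, 2016). With several, Degenne & Koolen (2019) proved the bound $T(\mu)\ln(1/\delta)$ in the limit $\delta\to0$. The time $T(\mu)$ is then the cost of verifying the *furthest answer*. Jourdan & Degenne (2022) showed that in linear bandits this answer can differ from the greedy one. They left open the existence of a tight finite-time lower bound. They expected such a bound to contain strong terms independent of $\delta$, and they asked whether the choice of the answer still matters for moderate $\delta$.

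There are two obstacles. First, the asymptotic bound can be false at finite confidence by an arbitrary factor. Second, the usual stopping rules pay for a union bound over the answers or over the $d$ directions of the parameter space. At fixed $\delta$ this leaves a gap polynomial in $d$, even for an agent that is told which instance to expect.

**Contributions.** **(1)** We prove a finite-time lower bound for arbitrary answer sets and model classes. It is tight on every instance, up to a logarithmic factor and a constant power of $\delta$ (Theorem 2.1). **(2)** For $\varepsilon$-BAI, we determine the largest possible ratio between the optimal sample complexity and $T_\varepsilon(\mu)\ln(1/\delta)$. Rounding aside, it has order $\ln(2+d/\ln(1/\delta))$ (Theorems 2.3 and 2.4). **(3)** We turn the underlying test into a single $\varepsilon$-BAI algorithm, in which the union bound is replaced by the length of a code word for $\mu$ (Theorem 4.1).

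### 1.1 Problem Statement

**Linear Bandits.** The arms form a finite set $\mathcal K$ that spans $\mathbb R^d$. Pulling $a$ returns $\langle\mu,a\rangle$ plus independent $\mathcal N(0,1)$ noise. The parameter $\mu$ lies in a known, arbitrary set $\mathcal M\subseteq\mathbb R^d$. Taking the canonical basis as arms covers every structured Gaussian multi-armed bandit. For an allocation $N\in\mathbb R_+^{\mathcal K}$, write
$$|N|=\sum_aN^a,\qquad V_N=\sum_aN^aaa^{\mathsf T},\qquad \|u\|_N^2=u^{\mathsf T}V_Nu,\qquad D_N(\mu,\lambda)=\tfrac12\|\mu-\lambda\|_N^2 .$$

**Correct Answers.** A problem consists of a measurable space $\mathcal Z$ of answers and a measurable set $\mathcal Z(\lambda)$ of correct answers for each $\lambda\in\mathcal M$. The alternative to $z$ is $\neg z=\{\lambda\in\mathcal M:z\notin\mathcal Z(\lambda)\}$. For finite $\mathcal Z$, the characteristic time is defined by
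$$T(\mu)^{-1}=\max_{z\in\mathcal Z}\ \max_{|w|=1}\ \inf_{\lambda\in\neg z}D_w(\mu,\lambda).\tag{1}$$
A maximizer $(z_F,w_F)$ consists of a furthest answer and its optimal allocation.

**$\varepsilon$-Best-Answer Identification.** Here $\mathcal M=\mathbb R^d$, $\varepsilon>0$, and $\mathcal Z\subset\mathbb R^d$ is finite with at least two points.

- In the *additive* version, $z$ is correct if $\langle\lambda,z\rangle\ge\langle\lambda,x\rangle-\varepsilon$ for all $x\in\mathcal Z$.
- In the *multiplicative* version, $\varepsilon<1$ and $z$ is correct if $\langle\lambda,z\rangle\ge(1-\varepsilon)\langle\lambda,x\rangle$ for all $x\in\mathcal Z$. We use this definition for every $\lambda$, and assume that the best reward under $\mu$ is positive.

We write $T_\varepsilon(\mu)$ for (1). We write $T_{g,\varepsilon}(\mu)\ge T_\varepsilon(\mu)$ for the same quantity with $z$ restricted to the greedy answers, which maximize $\langle\mu,z\rangle$.

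**Identification Strategy.** A strategy samples adaptively, possibly at random, stops at a time $\tau\ge0$ and returns $\hat z$. It is $\delta$-PAC if $\mathbb P_\lambda(\tau<\infty,\hat z\notin\mathcal Z(\lambda))\le\delta$ for all $\lambda\in\mathcal M$. The best lower bound that can hold at $\mu$ is
$$\tau^\star(\mu,\delta)=\inf\{\mathbb E_\mu[\tau]:\text{the strategy is }\delta\text{-PAC}\}.$$
A lower bound is tight when it matches $\tau^\star$. The strategy that witnesses tightness may depend on $\mu$, but it must be correct on all of $\mathcal M$.

Throughout, $\delta\le1/4$, the letters $c,C$ denote positive absolute constants that may change from line to line, and
$$L=\ln(1/\delta),\qquad J=\ln(2+d/L).$$

## 2. Comparing Answers at Finite Confidence

### 2.1 Lower Bound

**Failure of the Furthest Answer.** Take the canonical basis as arms and $\mathcal M=[0,1]^d$. Call $z\in\{-1,1\}^d$ correct if $|\langle\lambda,z\rangle|\le d/4$. Every answer is wrong for some $\lambda$, so $T(\mu)\ge8$ at $\mu=(\frac12,\dots,\frac12)$. Yet a uniformly random answer is wrong with probability at most $2e^{-d/32}$, by Hoeffding's inequality. Hence $\tau^\star(\mu,\delta)=0$ for $\delta\ge2e^{-d/32}$. A finite-time bound must therefore account for random answers.

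**Certificates.** A *certificate* at $\mu$ is a random pair $(z,N)\in\mathcal Z\times\mathbb N^{\mathcal K}$. Let $S(\mu,\alpha)$ be the smallest cost of a certificate with risk $\alpha$:
$$S(\mu,\alpha)=\inf\Big\{\mathbb E|N|\ :\ \sup_{\lambda\in\mathcal M}\mathbb E\big[\mathbf 1\{z\notin\mathcal Z(\lambda)\}\,e^{-D_N(\mu,\lambda)}\big]\le\alpha\Big\}.\tag{2}$$
This is a linear program in the law of $(z,N)$. It involves no observations and no stopping rule. Restricted to deterministic pairs, its value is $T(\mu)\ln(1/\alpha)$ up to rounding.

**Theorem 2.1.** *For every problem and every $\mu\in\mathcal M$,*
$$S(\mu,\sqrt\delta)\ \le\ \tau^\star(\mu,\delta)\ \le\ C\,J\,S(\mu,\delta^2).$$
*More generally, for every integer $k\ge1$ and every $\alpha\in(0,\delta/4]$,*
$$\frac1k\,S\big(\mu,\delta^{k/(k+1)}\big)\ \le\ \tau^\star(\mu,\delta)\ \le\ C\ln\Big(2+\frac d{\ln(\delta/\alpha)}\Big)\,S(\mu,\alpha).$$

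No finiteness, convexity or continuity is assumed on the answers or on $\mathcal M$. For moderate $\delta$, one can take $k=\lceil L\rceil$ and $\alpha=\delta/4$. The two sides then involve $S(\mu,e\delta)$ and $S(\mu,\delta/4)$.

The same change of measure gives a finite-time form of the bound of Degenne & Koolen (2019), with their leading constant.

**Proposition 2.2.** *If $2\le|\mathcal Z|<1/\delta$, then $\tau^\star(\mu,\delta)\ge T(\mu)\big(\sqrt L-\sqrt{\ln|\mathcal Z|}\big)^2$.*

### 2.2 Furthest Answer

In $\varepsilon$-BAI, the number of answers disappears from the lower bound, and the two bounds hold at the same confidence level. Let $\gamma=2$ in the additive version and $\gamma=(3-\varepsilon)/(1-\varepsilon)$ in the multiplicative one.

**Theorem 2.3.** *For every $\varepsilon$-BAI instance, $T_{g,\varepsilon}(\mu)\le\gamma^2T_\varepsilon(\mu)$ and*
$$\frac{T_{g,\varepsilon}(\mu)}{\gamma^2}\big(\sqrt L-\sqrt{\ln2}\big)^2\ \le\ \tau^\star(\mu,\delta)\ \le\ C\big(J\,T_\varepsilon(\mu)L+d\big).$$
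*Moreover, one $\delta$-PAC strategy meets this upper bound simultaneously at all $\mu'$ such that $D_{w_F}(\mu,\mu')\le c/T_\varepsilon(\mu)$.*

The term $d$ comes from rounding. In the additive version, the furthest answer thus improves on the greedy one by a factor of at most $4$, and this constant is sharp. Indeed, take $\mathcal K=\{1\}$, $\mathcal Z=\{-1,0,1\}$ and $0<\mu<\varepsilon$. Then $T_{g,\varepsilon}(\mu)=2/(\mu+\varepsilon/2)^2$ and $T_\varepsilon(\mu)\le2/(\varepsilon-\mu)^2$, so the ratio tends to $4$ as $\mu\to0$.

**Moderate-Confidence Terms.** At fixed $\delta$, no lower bound valid at $\mu$ can exceed $O(T_\varepsilon(\mu)\ln(2+d)+d)$. The same holds for bounds on the worst case over the ellipsoid of Theorem 2.3, whose radius is a fixed fraction of the distance to the alternative. So the strong terms expected by Jourdan & Degenne (2022) exist neither at an instance nor in its neighborhood. A logarithmic effect does exist.

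**Theorem 2.4.** *For all $d\ge2$ and $\varepsilon\le1$, there is an additive $\varepsilon$-BAI instance such that, for all $\delta\le1/4$,*
$$\tau^\star(\mu,\delta)\ \ge\ c\,J\,\big(T_\varepsilon(\mu)L+d\big)\ \ge\ \tfrac c2\,J\,S(\mu,\delta^2).$$

The factor $J$ is therefore optimal in Theorems 2.1 and 2.3, for every pair $(d,\delta)$. The instance has a unique correct answer, so the bound of Garivier & Kaufmann (2016) can be loose by the same factor.

## 3. From Certificates to Strategies

A certificate charges each alternative $\lambda$ the error $e^{-D_N(\mu,\lambda)}$ of a test designed for that $\lambda$ alone. The next lemma gives one adaptive test that nearly achieves this error for all $\lambda$ at once.

**Lemma 3.1.** *There is an absolute constant $C_0\ge1$ with the following property. For all $\nu\in\mathbb R^d$, $N\in\mathbb R_+^{\mathcal K}$ and $b>0$, there is a test $\mathrm{Verify}(\nu,N,b)$ that never uses more than*
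$$C_0\big(|N|\ln(2+d/b)+\min\{d,|\mathrm{supp}\,N|\}\big)$$
*pulls and that satisfies, for every $\lambda\in\mathbb R^d$:*

*(a) $\mathbb P_\lambda(\mathrm{accept})\le e^{\,b-D_N(\nu,\lambda)}$;*

*(b) $\mathbb P_\lambda(\mathrm{accept})\ge9/10$ if $D_N(\nu,\lambda)\le b/C_0$.*

**Structure.** A given divergence can come from large deviations on a few arms or from small deviations on many. For each dyadic size $\theta$, the test probes arms at a rate proportional to $\theta^2$ and spends about $\theta^{-2}$ on each probe. Every size then costs $O(|N|)$. A probe is prolonged only while it keeps seeing a deviation, so false alarms are removed at no extra cost in order. After the allocation is reduced to $O(d)$ arms, only $O(\ln(2+d/b))$ sizes matter. The proof is in Appendix C.

**Conversion Procedure.** Given $(z,N)$ and $b$, run $\mathrm{Verify}(\mu,kN,kb)$ on fresh samples for $k=1,2,\dots$, and return $z$ at the first acceptance. Put $y=e^{b-D_N(\mu,\lambda)}$. By (a),
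$$\mathbb P_\lambda(\tau<\infty)\le\min\Big\{1,\sum_{k\ge1}y^k\Big\}\le2e^{\,b-D_N(\mu,\lambda)}.\tag{3}$$
If $D_N(\mu,\mu')\le b/C_0$, then by (b) attempt $k$ is reached under $\mu'$ with probability at most $10^{1-k}$. Hence
$$\mathbb E_{\mu'}[\tau]\le C\big(|N|\ln(2+d/b)+\min\{d,|\mathrm{supp}\,N|\}\big).\tag{4}$$

*Proof of the upper bound in Theorem 2.1.* Draw $(z,N)$ from a certificate with risk at most $\alpha$, and apply the procedure with $b=\ln(\delta/(2\alpha))\ge\frac12\ln(\delta/\alpha)$. By (2) and (3), the error probability is at most $2e^b\alpha=\delta$. Since $N$ is integral, $|\mathrm{supp}\,N|\le|N|$. Average (4) at $\mu'=\mu$ and take the infimum over certificates. ∎

*Proof of the upper bound in Theorem 2.3.* Take $z=z_F$, $N=2LT_\varepsilon(\mu)w_F$ and $b=L-\ln2\ge L/2$. On $\neg z_F$ we have $D_N(\mu,\lambda)\ge2L$, so (3) bounds the error by $\delta$. If $D_{w_F}(\mu,\mu')\le1/(4C_0T_\varepsilon(\mu))$, then $D_N(\mu,\mu')\le b/C_0$ and (4) applies. ∎

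These strategies may run forever when the parameter is far from $\mu$, which the PAC definition allows. Alternating their pulls with those of any $\delta'$-PAC strategy that stops almost surely restores termination. This at most doubles the cost and adds $\delta'$ to the error.

## 4. C$\varepsilon$BAI Algorithm

An agent that does not know which instance to expect must also search for it. C$\varepsilon$BAI (**C**oded $\varepsilon$-BAI) separates this search from verification, for additive $\varepsilon$-BAI. Its input is a *code*: a countable set $\mathcal V\subset\mathbb R^d$ with lengths $\ell(\nu)$ such that $\sum_{\nu\in\mathcal V}e^{-\ell(\nu)}\le1$.

Define the gaps $\Delta_x(\nu)=\max_{y\in\mathcal Z}\langle\nu,y-x\rangle$, and let $A_{\nu,r}(x,y)=r+\Delta_x(\nu)+\Delta_y(\nu)$. Let $N(\nu,r)$ be an allocation of minimal size such that
$$|\langle u,x-y\rangle|\le A_{\nu,r}(x,y)\,\|u\|_{N(\nu,r)}\qquad\text{for all }u\in\mathbb R^d\text{ and }x,y\in\mathcal Z.\tag{5}$$
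Set $\bar T=2+T_\varepsilon(0)$, $m=\lceil\log_2\bar T\rceil$ and $L'=\ln(2(m+1)\bar T/\delta)$. None of these depends on $\mu$.

> **Algorithm 1: C$\varepsilon$BAI**
>
> Set $\nu_{-1}=0$. For each phase $i=0,\dots,m$:
>
> 1. Set $r_i=2^{m-i}\varepsilon$ and $N_i=144\,N(\nu_{i-1},r_i)$. Let $N_i'$ be the sparse version of $N_i$ given by Lemma A.1.
> 2. For each attempt $k=1,2,\dots$:
>    - Set $s_k=2^k(JL'+d/|N_i|)$ and $V=V_{s_kN_i'}$. Sample the allocation $s_kN_i'$ with fractional pulls (Appendix A). Let $\zeta=\sum_aX^aa$, where $X^a$ is the total observed on arm $a$.
>    - Choose $\hat\nu\in\mathcal V$ that minimizes $\nu^{\mathsf T}V\nu-2\langle\zeta,\nu\rangle+8\ell(\nu)$ up to an additive $1$.
>    - If $\mathrm{Verify}(\hat\nu,4kL'N_i,kL')$ accepts, set $\nu_i=\hat\nu$ and end the phase.
>
> Return a greedy answer for $\nu_m$.

### 4.1 Upper Bound

For a small absolute constant $c_1$, fixed in Appendix E, define the description length
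$$H(\mu)=\inf\Big\{\ell(\nu):\nu\in\mathcal V,\ \max_{a\in\mathcal K}\langle\mu-\nu,a\rangle^2\le c_1/\bar T\Big\}.$$

**Theorem 4.1.** *For every code, C$\varepsilon$BAI is $\delta$-PAC on $\mathbb R^d$, and for all $\mu\in\mathbb R^d$,*
$$\mathbb E_\mu[\tau]\le C\,m\Big[\big(1+T_\varepsilon(\mu)\big)\big(H(\mu)+J(L+m)\big)+d\Big].$$

**Sparse Parameters.** Let $\mathcal V=h\mathbb Z^d$ with $h=\sqrt{c_1/\bar T}/\max_a\|a\|_1$, and let $\ell(hq)=1+\sum_{j:q_j\ne0}\ln(4dq_j^2)$. This is a code, since $e^{-1}(1+\pi^2/(12d))^d\le1$. If $\mu$ has $s\ge1$ nonzero coordinates, then $H(\mu)$ is at most $s$ times a logarithmic factor. Sparsity is neither known to the algorithm nor needed for its correctness.

On the instance of Theorem 2.4, where $s=1$, the bound at fixed $\delta$ is $d/\varepsilon^2$ up to logarithms. A union bound over the answers gives $d^2/\varepsilon^2$.

## 5. Related Work

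**Multiple Correct Answers.** The asymptotic theory is due to Degenne & Koolen (2019) and Garivier & Kaufmann (2021). Poiani et al. (2025a) extend it to regular infinite answer sets, and Degenne & Serré (2026) study optimal rates in more general models. Poiani et al. (2025b) prove finite-time upper bounds for Sticky Track-and-Stop. Li & Cheung (2026) obtain nearly matching finite-time bounds for the task of finding one arm above a threshold.

Our change of measure is a standard use of Hölder's inequality, and its two-alternative form is close to the bound of Hoeffding (1960). Program (2) with $N=0$ is a fractional covering problem. Chen et al. (2024) use fractional coverings and the output law under a reference model to prove minimax lower bounds.

**Moderate Confidence.** Known terms independent of $\delta$ are obtained by averaging over permuted instances or by taking the worst case in a family (Simchowitz et al., 2017; Chen et al., 2017; Mason et al., 2020; Al Marjani et al., 2022; Aronow et al., 2026). They measure a cost of search and do not conflict with Theorem 2.3. In particular, Chen et al. (2017) show that a single strategy cannot avoid such a term on all instances. In linear bandits, the upper bounds of Fiez et al. (2019) and Katz-Samuels et al. (2020) pay for $\ln|\mathcal Z|$ and for a squared Gaussian width, respectively. Both can multiply the characteristic time by $d$.

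**Verification and Testing.** Karnin (2016) separated exploration from verification in structured bandits. With uniform non-adaptive sampling of the coordinates, testing a mean against the outside of a ball loses a factor $\sqrt d$ (Baraud, 2002). Maiti et al. (2026) avoid this loss when estimating the Euclidean norm with the whole unit ball as arms. Lemma 3.1 applies to any arm set.

Its allocation across scales follows Levin's work-investment strategy (Levin, 1987; Goldreich, 2014). The proof of Theorem 2.4 uses the sparse priors of signal detection. It accounts for information arm by arm, as is done for mixtures of coins (Jamieson et al., 2016; Lee & Valiant, 2021). The phases of C$\varepsilon$BAI follow Fiez et al. (2019), and its estimator is classical (Barron & Cover, 1991; Birgé & Massart, 2001).

## 6. Conclusion

At finite confidence, the furthest answer should be replaced by a random certificate. Its cost determines the optimal sample complexity of each instance, up to a constant power of $\delta$ and a logarithmic factor that cannot be removed. In $\varepsilon$-BAI, the characteristic time remains the right quantity at every confidence level, and larger moderate-confidence terms are costs of search.

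We have not optimized constants or addressed running time. It remains open which instances require the factor $J$, and whether Theorem 2.1 extends beyond Gaussian noise.

## A. Outline and Tools

Appendix B proves the lower bounds of Theorem 2.1, Proposition 2.2 and Theorem 2.3. Appendices C, D and E prove Lemma 3.1, Theorem 2.4 and Theorem 4.1. We use two tools.

**Fractional Pulls.** The agent can interpolate the partial sums of its observations of arm $a$ with independent Brownian bridges. Under $\lambda$, this gives a Brownian motion with drift $\langle\lambda,a\rangle$. The agent can therefore read successive independent increments of any real lengths. Reading a total length $t$ costs $\lceil t\rceil$ pulls.

**Sparse Allocations.** Batson et al. (2012) prove the following. For any finite family $v_i\in\mathbb R^n$ with $V=\sum_iv_iv_i^{\mathsf T}$, there are weights $s_i\ge0$, at most $4n$ of them nonzero, such that $V\preceq\sum_is_iv_iv_i^{\mathsf T}\preceq9V$.

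**Lemma A.1.** *For every allocation $N$, there is an allocation $N'$ supported on at most $4(d+1)$ arms of $\mathrm{supp}\,N$ such that $V_N\preceq V_{N'}\preceq9V_N$ and $|N'|\le9|N|$.*

*Proof.* Apply the result above to the vectors $\sqrt{N^a}\,(a,1)\in\mathbb R^{d+1}$, and read the two diagonal blocks. ∎

## B. Proofs Related to the Lower Bounds

Fix a $\delta$-PAC strategy with $\mathbb E_\mu[\tau]<\infty$, and let $N_\tau$ be its vector of pull counts.

**Lemma B.1.** *For all $\lambda\in\mathcal M$ and $\kappa>0$,*
$$\mathbb E_\mu\big[\mathbf 1\{\hat z\notin\mathcal Z(\lambda)\}\,e^{-\kappa D_{N_\tau}(\mu,\lambda)}\big]\le\delta^{\kappa/(1+\kappa)}.$$

*Proof.* Let $a_t$ and $X_t$ be the arm and the observation of round $t$. Put
$$D=D_{N_\tau}(\mu,\lambda),\qquad W=\sum_{t\le\tau}\langle\lambda-\mu,a_t\rangle\,(X_t-\langle\mu,a_t\rangle).$$
The likelihood ratio of $\lambda$ to $\mu$ at time $\tau$ is $e^{W-D}$. The PAC property therefore gives $\mathbb E_\mu[\mathbf 1\{\hat z\notin\mathcal Z(\lambda)\}e^{W-D}]\le\delta$. The variable $e^{-\kappa W-\kappa^2D}$ is a stopped nonnegative martingale started at $1$, so its mean is at most $1$. Finally,
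$$e^{-\kappa D}=\big(e^{W-D}\big)^{\kappa/(1+\kappa)}\big(e^{-\kappa W-\kappa^2D}\big)^{1/(1+\kappa)},$$
and Hölder's inequality concludes. ∎

We will also use the following identity. For $0<h<L$ and $\kappa=\sqrt h/(\sqrt L-\sqrt h)$,
$$\frac L{1+\kappa}-\frac h\kappa=\big(\sqrt L-\sqrt h\big)^2.\tag{6}$$

### B.1 Lower Bound of Theorem 2.1

By Lemma B.1 with $\kappa=k$, the law of $(\hat z,kN_\tau)$ under $\mathbb P_\mu$ is a certificate with risk at most $\delta^{k/(k+1)}$. Its cost is $k\,\mathbb E_\mu[\tau]$. ∎

### B.2 Proof of Proposition 2.2

We may assume $T(\mu)>0$, so that every alternative is nonempty. For $z$ with $p_z=\mathbb P_\mu(\hat z=z)>0$, let $N_z=\mathbb E_\mu[N_\tau\mid\hat z=z]$. For $\lambda\in\neg z$, Lemma B.1 and Jensen's inequality give
$$p_z\,e^{-\kappa D_{N_z}(\mu,\lambda)}\le\delta^{\kappa/(1+\kappa)}.$$
Taking the infimum over $\lambda$ and using (1), we obtain
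$$\frac{|N_z|}{T(\mu)}\ge\frac L{1+\kappa}-\frac{\ln(1/p_z)}\kappa .$$
Average over $z$, bound the entropy of $(p_z)$ by $h=\ln|\mathcal Z|$, and apply (6). ∎

### B.3 Lower Bound of Theorem 2.3

**Lemma B.2.** *Let $z^\star$ be a greedy answer for $\mu$. If $z^\star\notin\mathcal Z(\mu+u)$, then no answer is correct for both $\lambda_+=\mu+\gamma u$ and $\lambda_-=\mu-\gamma u$.*

*Proof.* Suppose that $z$ is correct for both.

*Additive version.* There is an answer $x$ with $\langle u,x-z^\star\rangle>\varepsilon+\Delta_x(\mu)$. Adding the inequalities $\langle\lambda_+,x-z\rangle\le\varepsilon$ and $\langle\lambda_-,z^\star-z\rangle\le\varepsilon$ gives
$$2\langle u,x-z^\star\rangle\le2\varepsilon+\Delta_x(\mu)-2\Delta_z(\mu),$$
a contradiction.

*Multiplicative version.* Put $q=1-\varepsilon$ and $v=\langle\mu,z^\star\rangle>0$, so that $\gamma=1+2/q$. There is an answer $x$ with
$$\langle u,qx-z^\star\rangle>g,\qquad\text{where }g=v-q\langle\mu,x\rangle\ge(1-q)v.$$
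Comparing $z$ with itself gives $\langle\lambda_+,z\rangle\ge0$. Hence $\langle\lambda_+,z\rangle\ge q\langle\lambda_+,z\rangle\ge q^2\langle\lambda_+,x\rangle$. Adding $\langle\lambda_-,z\rangle\ge q\langle\lambda_-,z^\star\rangle$, we get
$$2v\ge2\langle\mu,z\rangle\ge q^2\langle\mu,x\rangle+qv+q\gamma\langle u,qx-z^\star\rangle .$$
Therefore $\gamma\langle u,qx-z^\star\rangle\le g+2(1-q)v/q\le\gamma g$, a contradiction. ∎

Fix $\lambda=\mu+u\in\neg z^\star$. For every allocation $N$, we have $D_N(\mu,\lambda_\pm)=\gamma^2D_N(\mu,\lambda)$. Each $\neg z$ contains $\lambda_+$ or $\lambda_-$. Thus $\inf_{\neg z}D_w(\mu,\cdot)\le\gamma^2\inf_{\neg z^\star}D_w(\mu,\cdot)$ for all $(z,w)$, which proves $T_{g,\varepsilon}(\mu)\le\gamma^2T_\varepsilon(\mu)$.

Next, add the bounds of Lemma B.1 for $\lambda_+$ and $\lambda_-$. Since $\hat z$ is always wrong for one of them,
$$\mathbb E_\mu\big[e^{-\kappa\gamma^2D_{N_\tau}(\mu,\lambda)}\big]\le2\delta^{\kappa/(1+\kappa)}.$$
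Let $\bar N=\mathbb E_\mu[N_\tau]$. Jensen's inequality and (6) with $h=\ln2$ give $\gamma^2D_{\bar N}(\mu,\lambda)\ge(\sqrt L-\sqrt{\ln2})^2$. The infimum of $D_{\bar N}(\mu,\lambda)$ over $\neg z^\star$ is at most $\mathbb E_\mu[\tau]/T_{g,\varepsilon}(\mu)$, which concludes. ∎

## C. Proof of Lemma 3.1

If $N=0$, the test accepts at once. Otherwise let $N'$ be given by Lemma A.1. Write $n_a$ for its nonzero entries, $n$ for their sum and $K'$ for their number. Set
$$\beta=\frac b{7002},\qquad\Lambda=\ln\Big(2+\frac{K'}\beta\Big),\qquad\beta_a=\beta\Big(\frac{n_a}n+\frac1{K'}\Big),\qquad x_a=\sqrt{n_a}\,\langle\lambda-\nu,a\rangle .$$
Then $\sum_a\beta_a=2\beta$ and $\Lambda\le C\ln(2+d/b)$. The quantity $D'=\frac12\sum_ax_a^2$ lies between $D_N(\nu,\lambda)$ and $9D_N(\nu,\lambda)$. Reading a length $n_a/\sigma^2$ on arm $a$ gives a fresh estimate with law $\mathcal N(x_a,\sigma^2)$.

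**Step 1. The statistic.** For each arm, independently, we compute $Y_a=U_a+F_a$ as follows.

- Draw an estimate $\hat x$ with variance $\sigma^2=1/(16\Lambda)\le1/11$, and set $U_a=(\hat x^2-1)_+$.
- For each $j\ge0$ such that $\theta_j=2^j\sqrt{\beta_a}<2$, run a Poisson number, with mean $8\theta_j^2$, of independent *probes*. A probe has stages $i=1,\dots,j+1$. Stage $i$ draws an estimate with variance $\theta_j^2/(128i)$, and the probe ends if this estimate has absolute value below $\theta_j/2$. A probe *fires* if it passes all its stages. Let $F_a$ be the total number of probes that fire.

The estimate of stage $i$ errs by $\theta_j/4$ or more with probability at most $2e^{-4i}\le16^{-i}$. This has two consequences.

- **(P1)** If $|x_a|\ge\theta_j$, a probe fires with probability at least $1/2$.
- **(P2)** If $|x_a|\le\theta_j/4$, a probe passes stage $i$ with probability at most $16^{-i}$.

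**Step 2. Laplace transform.** We claim that
$$\mathbb E[e^{-Y_a}]\le e^{\beta_a-x_a^2/2}.\tag{7}$$
This is immediate if $x_a^2\le\beta_a$. If $|x_a|\ge2$, a Gaussian integral gives
$$\mathbb E[e^{-U_a}]\le e\,\mathbb E[e^{-\hat x^2}]\le\exp\Big(1-\frac{x_a^2}{1+2\sigma^2}\Big)\le e^{-x_a^2/2}.$$
In the remaining case, some scale satisfies $\theta_j\le|x_a|<2\theta_j$. By (P1), $F_a$ is then Poisson with mean at least $4\theta_j^2\ge x_a^2$. Hence $\mathbb E[e^{-F_a}]\le e^{-(1-1/e)x_a^2}\le e^{-x_a^2/2}$.

**Step 3. Mean.** If $|x_a|\ge1/2$, then $\mathbb E[U_a]\le x_a^2+\sigma^2\le2x_a^2$. Otherwise put $\xi=\hat x-x_a$, so that $U_a\le4\xi^2\mathbf 1\{|\xi|>1/2\}$. Since $\mathbb P(|\xi|>1/2)\le2e^{-2\Lambda}$, the Cauchy–Schwarz inequality gives
$$\mathbb E[U_a]\le4\sqrt6\,\sigma^2e^{-\Lambda}\le\beta/K'\le\beta_a .$$
By (P2),
$$\mathbb E[F_a]\le\sum_{j:\theta_j<4|x_a|}8\theta_j^2+\sum_{j\ge0}8\cdot4^j\beta_a\cdot16^{-j-1}\le171x_a^2+\beta_a .$$
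Thus $Y=\sum_aY_a$ satisfies
$$\mathbb E[Y]\le346D'+4\beta.\tag{8}$$

**Step 4. Length read.** The statistic $U_a$ uses length $16\Lambda n_a$. There are at most $C\Lambda$ scales, because $\beta_a\ge\beta/K'$. Stage $i$ of a probe uses length $128\,i\,n_a/\theta_j^2$.

By (P2), a scale with $\theta_j\ge4|x_a|$ uses expected length at most $1024\,n_a\sum_{i\ge1}i\,16^{1-i}\le Cn_a$. Any other scale uses expected length at most $1024(j+1)^2n_a\le1024\cdot4^jn_a$. These other scales have $4^j<16x_a^2/\beta_a$, so together they use at most $Cn_ax_a^2/\beta_a\le Cnx_a^2/\beta$. Summing over arms, there is an absolute constant $C_1$ such that
$$\mathbb E[\text{total length}]\le C_1n\Lambda\qquad\text{whenever }D'\le\beta.\tag{9}$$

**Step 5. The test.** Compute $Y$, but abort and reject if the total length is about to exceed $20C_1n\Lambda$. Otherwise accept if and only if $Y\le7000\beta$. The test uses at most $20C_1n\Lambda+K'$ pulls, which is the claimed budget.

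Let $Y$ denote the statistic of the run without abortion. By (7) and independence across arms,
$$\mathbb P_\lambda(\mathrm{accept})\le e^{7000\beta}\,\mathbb E[e^{-Y}]\le e^{7002\beta-D'}\le e^{\,b-D_N(\nu,\lambda)}.$$
This proves (a). If $D_N(\nu,\lambda)\le\beta/9$, then $D'\le\beta$. By (8), (9) and Markov's inequality, each of the two causes of rejection then has probability at most $1/20$. This proves (b). ∎

## D. Proof of Theorem 2.4

**Step 1. The instance.** Let $n=d-1$, and take the canonical basis $e_0,\dots,e_n$ as arms. The answers are $e_0$ and the unit vectors $(0,s/\|s\|_2)$ for $s\in\{-1,0,1\}^n\setminus\{0\}$. Let $\mu=2\varepsilon e_0$. Its only correct answer is $e_0$.

If $\lambda\in\neg e_0$, then $\langle\lambda-\mu,x-e_0\rangle>3\varepsilon$ for some answer $x$, so $\|\lambda-\mu\|_2^2\ge9\varepsilon^2/2$. The uniform allocation then gives $T_\varepsilon(\mu)\le4d/(9\varepsilon^2)$. The alternatives $\mu+4\varepsilon e_a$ for $a\ge1$ give $T_\varepsilon(\mu)\ge n/(8\varepsilon^2)$. Rounding up the allocation $2LT_\varepsilon(\mu)w_F$ gives $S(\mu,\delta^2)\le2T_\varepsilon(\mu)L+d$. Since $\varepsilon\le1$, it suffices to prove
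$$\tau^\star(\mu,\delta)\ge cJLn/\varepsilon^2.$$

If $n<32L$, then $J\le C$ and this follows from Theorem 2.3. Otherwise let $j_0=\lfloor\log_4(n/(8L))\rfloor\ge1$, and note that $J\le Cj_0$. Fix a $\delta$-PAC strategy with $\mathbb E_\mu[\tau]<\infty$.

**Step 2. One prior per scale.** For $j=1,\dots,j_0$, set
$$p_j=4^{-j},\qquad\theta_j^2=\frac{20\varepsilon^2}{np_j}.$$
Under the $j$-th prior, $\lambda=\mu+(0,\theta_js)$. The coordinates of $s$ are independent, equal to $0$ with probability $1-p_j$, and uniform signs otherwise.

By Chernoff's bound, $s$ has at least $np_j/2$ nonzero coordinates except with probability $e^{-np_j/8}\le\delta$. In that case $\theta_j\|s\|_2>3\varepsilon$ and the answer $e_0$ is wrong. So the event $E=\{\tau<\infty,\hat z=e_0\}$ has probability at most $2\delta$ under the mixture $\mathbb P_j$, and at least $1-\delta$ under $\mathbb P_\mu$.

Under $\mathbb P_\mu$, represent the observations of arm $a\ge1$ as the unit increments of a standard Brownian motion $B^a$, independently across arms. The likelihood ratio of $\mathbb P_j$ to $\mathbb P_\mu$ at time $\tau$ is
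$$Q_j=\prod_{a=1}^n\big(1-p_j+p_jM^{a,j}_{N^a_\tau}\big),\qquad M^{a,j}_t=\cosh(\theta_jB^a_t)\,e^{-\theta_j^2t/2}.$$
We have $\mathbb E_\mu[Q_j\mathbf 1_E]=\mathbb P_j(E)$ and $\mathbb E_\mu[Q_j]\le1$. Jensen's inequality on $E$ and on its complement gives
$$\mathbb E_\mu[-\ln Q_j]\ge\mathrm{kl}(1-\delta,2\delta)\ge cL.\tag{10}$$
The last step holds because $\mathrm{kl}(1-\delta,2\delta)/L$ is continuous and positive on $(0,1/4]$, with limit $1$ at $0$.

**Step 3. Information from one arm.** Fix $a$ and $j$, and drop them from the notation. The count $N=N^a_\tau$ is a stopping time for the filtration of $B$, enlarged at time $0$ by the other arms and by the internal randomness of the strategy. Put
$$R=\sup_{t\le N}(t+B_t^2),\qquad\psi(y)=-\ln(1+p(y-1)).$$
We claim that
$$\mathbb E_\mu[\psi(M_N)]\le4p\,\mathbb E_\mu\big[\min\{1,\theta^2R\}^2\big].\tag{11}$$

Let $\sigma=\inf\{t:\theta^2(t+B_t^2)\ge1\}$, which is at most $\theta^{-2}$. For $t\le\sigma$ we have $-\theta^2t/2\le M_t-1\le\theta^2B_t^2$. Hence $|M_{N\wedge\sigma}-1|\le\min\{1,\theta^2R\}$. Optional stopping gives $\mathbb E_\mu[M_{N\wedge\sigma}]=1$. Since $-\ln(1+y)\le-y+y^2$ for $y\ge-1/2$,
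$$\mathbb E_\mu[\psi(M_{N\wedge\sigma})]\le p^2\,\mathbb E_\mu\big[\min\{1,\theta^2R\}^2\big].$$
On $\{N>\sigma\}$, we have $\theta^2R\ge1$ and
$$\psi(M_N)-\psi(M_\sigma)\le-\ln(1-p)+\ln(1+p)\le3p.$$
Together these two bounds prove (11).

**Step 4. Summing over scales.** The numbers $y_j=\theta_j^2R$ form a geometric sequence with ratio $4$. So, when $R>0$,
$$\sum_jp_j\min\{1,y_j\}^2=\frac{20\varepsilon^2}n\,R\sum_j\min\{y_j,1/y_j\}\le\frac{C\varepsilon^2}n\,R,$$
and the resulting bound is trivial when $R=0$. Doob's inequality and Wald's identity give $\mathbb E_\mu[R]\le5\,\mathbb E_\mu[N]$. Summing (11) over arms and scales and comparing with (10), we obtain
$$c\,j_0L\le\frac{C\varepsilon^2}n\,\mathbb E_\mu[\tau].$$
Since $J\le Cj_0$, this is the required bound. ∎

## E. Proof of Theorem 4.1

**Step 1. Size of the designs.** Write $\rho(\nu,r)=|N(\nu,r)|$. For any $\mu$, let $N_F=T_\varepsilon(\mu)w_F/2$. If $\|u\|_{N_F}<1$, then $z_F$ is correct for $\mu+u$. By homogeneity and symmetry,
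$$|\langle u,x-z_F\rangle|\le(\varepsilon+\Delta_x(\mu))\,\|u\|_{N_F}\qquad\text{for all }u\text{ and }x.$$
By the triangle inequality, $4N_F$ satisfies (5) for $(\mu,r)$ whenever $r\ge\varepsilon$. Gaps are nonnegative and vanish at the parameter $0$. Hence, for all $\nu$ and all $r\ge\varepsilon$,
$$\rho(\mu,r)\le2T_\varepsilon(\mu),\qquad\rho(\nu,r)\le\rho(0,r)\le2\bar T(\varepsilon/r)^2.\tag{12}$$
In particular $|N_0|\le144$, and $|N_i|\le288\bar T$ in every phase.

**Step 2. Correctness.** Say that phase $i$ *fails* if it ends with $\|\mu-\nu_i\|_{N_i}>1$. By Lemma 3.1(a), attempt $k$ accepts such an estimate with probability at most $e^{-kL'}$. So the probability that some phase fails is at most $2(m+1)e^{-L'}=\delta/\bar T$.

We show by induction that, if phases $0,\dots,i$ end without failing, then
$$|\langle\mu-\nu_i,x-y\rangle|\le\tfrac18A_{\mu,r_i}(x,y)\qquad\text{for all }x,y\in\mathcal Z.\tag{13}$$
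By (5), the left side is at most $A_{\nu_{i-1},r_i}(x,y)/12$. For $i=0$ this equals $r_0/12$, so (13) holds.

Suppose that (13) holds at $i$. Maximizing over $y$ for the upper bound, and taking $y$ greedy for $\mu$ for the lower bound, we get
$$\tfrac78\Delta_x(\mu)-\tfrac18r_i\le\Delta_x(\nu_i)\le\tfrac98\Delta_x(\mu)+\tfrac18r_i.\tag{14}$$
For $i<m$ we have $r_i=2r_{i+1}$, and therefore
$$\tfrac12A_{\mu,r_{i+1}}\le A_{\nu_i,r_{i+1}}\le\tfrac32A_{\mu,r_{i+1}}.$$
The right inequality gives (13) at $i+1$. The left inequality and (12) give
$$|N_{i+1}|\le576\,\rho(\mu,r_{i+1})\le1152\,T_\varepsilon(\mu).$$

Applied to a greedy answer $\hat z$ of $\nu_m$, inequality (14) yields $\Delta_{\hat z}(\mu)\le\varepsilon/7$. The algorithm is thus $\delta$-PAC. Accounting also for the event of failure,
$$\mathbb E_\mu|N_i|\le C(1+T_\varepsilon(\mu))\qquad\text{for every }i.\tag{15}$$

**Step 3. Quality of an estimate.** We may assume $H(\mu)<\infty$. Choose $\nu^\circ$ in the definition of $H(\mu)$ with $\ell(\nu^\circ)\le H(\mu)+1$. Consider attempt $k$ of phase $i$, conditionally on the past, and write $\|u\|^2=u^{\mathsf T}Vu$.

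Since $\zeta\sim\mathcal N(V\mu,V)$, the variable $G_\nu=\langle\zeta-V\mu,\nu-\nu^\circ\rangle$ has law $\mathcal N(0,\|\nu-\nu^\circ\|^2)$. By a union bound weighted by the code, with probability at least $1-e^{-3}$, all $\nu\in\mathcal V$ satisfy
$$2G_\nu\le2\|\nu-\nu^\circ\|\sqrt{2\ell(\nu)+6}\le\tfrac12\|\nu-\mu\|^2+\tfrac12\|\nu^\circ-\mu\|^2+8\ell(\nu)+24 .$$
The choice of $\hat\nu$ gives
$$\|\hat\nu-\mu\|^2+8\ell(\hat\nu)\le\|\nu^\circ-\mu\|^2+8\ell(\nu^\circ)+1+2G_{\hat\nu}.$$
Combining the two, $\|\hat\nu-\mu\|^2\le3\|\nu^\circ-\mu\|^2+16\ell(\nu^\circ)+50$. We also have $\|\nu^\circ-\mu\|_{N_i}^2\le c_1|N_i|/\bar T\le288c_1$. By Lemma A.1,
$$\|\hat\nu-\mu\|_{N_i}^2\le27\cdot288\,c_1+\frac{16H(\mu)+66}{s_k}.$$

Fix $c_1=1/(4\cdot27\cdot288\,C_0)$. Once $s_k\ge4C_0(16H(\mu)+66)$, the right side is at most $1/(2C_0)$. Lemma 3.1(b) then applies, and the attempt ends the phase with probability at least $0.9(1-e^{-3})>3/4$.

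**Step 4. Total cost.** By Lemmas 3.1 and A.1, attempt $k$ uses at most $Cs_k|N_i|$ pulls. This bound doubles at each attempt. Beyond the threshold of Step 3, the probability of continuing is divided by at least $4$ at each attempt. Given the past, phase $i$ therefore has expected cost at most
$$C|N_i|\big(s_1+H(\mu)+1\big)\le C\Big(|N_i|\big(JL'+H(\mu)\big)+d\Big).$$
Take expectations with (15), use $L'\le L+Cm$, and sum over the $m+1$ phases. ∎
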